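# When classical simulability implies efficient state learnability: two dichotomies

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum states can be PAC learned from few measurements, but polynomial-time learners are rare, and the known ones are built on classical simulations. We determine when such a learner exists in two general settings, assuming that local pseudorandom generators exist. First, take any family of measurements that is closed under relabelling qubits and simulable on product states. Slightly entangled states are efficiently learnable if and only if all states are, and this holds if and only if the family has an efficient ontological model with signed response functions. Second, take any finite set of qubit gates. There is a measurement axis for which product states are efficiently learnable if and only if, in some basis, the gates are non-entangling, affine or Clifford. Every other gate set is hard already on circuits small enough to simulate directly.

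## 1 Introduction

Predicting future measurements on a quantum state is much cheaper than tomography. Aaronson [Aar07] showed that, when the measurements come from a fixed distribution, a number of examples linear in the number of qubits is enough. Finding the predictor can be cryptographically hard, however, even for classically simulable states.

Rocchetto [Roc18] gave an efficient learner for stabiliser states under Pauli measurements, and asked how learning relates to simulation in general. Yoganathan [Yog19] proposed a sufficient condition, efficient invertibility, and left open whether it is necessary. That paper offers two further examples: slightly entangled states, and states with an efficient ontological model. Later hardness results concern particular classes, such as stabiliser states with noise [GL22] and proper learning of free-fermionic states [BMEL24].

Here we give conditions that are both necessary and sufficient. They are in the spirit of Dalmau's classification of Boolean formula bases [Dal99]. Our hardness results hold even when the learner sees exact expectation values and may output any kind of hypothesis.

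The first result is a converse to the ontological model theorem of [Yog19]. For measurements closed under relabelling, a small ontological model with signed response functions is the *only* reason that slightly entangled states can be learnable. Without one, learning is hard for matrix product states of bond dimension 12. It is also hard for any unbounded Schmidt rank, stabiliser rank or $T$-count. The last two cases were left open in [BMEL24]. In particular, the theorem on slightly entangled states in [Yog19], quoted in [GL22, BMEL24], fails. By contrast, matrix product states and states with $O(\log n)$ $T$ gates can be learned efficiently when the learner chooses the measurements [CPF+10, GIKL25].

The second result removes entanglement from the state altogether and classifies all qubit gate sets. For gate sets containing the phase gate, with a final $Z$ measurement, the two results give a complete picture.

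| Gate set | Product states | Slightly entangled states |
|---|---|---|
| The evolved observable stays on one qubit | learnable | learnable |
| Any other set that is affine or Clifford in some basis | learnable | hard |
| Everything else | hard | hard |

For product states in this setting, efficient invertibility is necessary as well as sufficient. The main ingredient is unconditional: every gate set in the last row can write any Boolean function *exactly*, up to an affine rescaling, into a one-qubit expectation value, using only pure product inputs.

#### Organisation

Section 2 gives definitions and a criterion for hardness. Section 3 treats efficient invertibility. The two dichotomies are proved in Sections 4 and 5, with two structural lemmas deferred to the Appendix.

## 2 Simulation, inversion and learning

A two-outcome measurement is an operator $0\preceq E\preceq I$. Let $\mathcal C=\bigcup_n\mathcal C_n$ be a class of $n$-qubit states and $\mathcal M=\bigcup_n\mathcal M_n$ a family of measurements with $\mathrm{poly}(n)$-bit descriptions. We refer to qubits as *lines*. Product states may be mixed unless we call them pure. The class $\mathcal C$ is *simulable* under $\mathcal M$ if $\mathrm{Tr}(E\rho)$ can be computed to error $\epsilon$ from short descriptions of $E$ and $\rho$ in time $\mathrm{poly}(n,1/\epsilon)$.

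**Definition 1.** *(Efficiently learnable)* A learner receives independent examples $(E,\mathrm{Tr}(E\rho))$, where $\rho\in\mathcal C_n$ and $E$ is drawn from an arbitrary distribution $\mathcal D$ on $\mathcal M_n$. It may read as many bits of each value as its running time allows. The class $\mathcal C$ is efficiently learnable under $\mathcal M$ if some learner outputs, with probability at least $1-\delta$, a function $h$ with
$$\Pr_{E\sim\mathcal D}\big[\,|h(E)-\mathrm{Tr}(E\rho)|>\epsilon\,\big]\le\epsilon,$$
where both the learner and $h$ run in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.

**Definition 2.** *(Efficiently invertible)* The class $\mathcal C$ is efficiently invertible under $\mathcal M$ if, given any $m$ examples from some $\rho\in\mathcal C_n$, one can find in time $\mathrm{poly}(n,m,1/\eta)$ a state $\sigma$ that matches each example to within $\eta$. The description of $\sigma$ must allow $\mathrm{Tr}(E\sigma)$ to be computed efficiently for all $E\in\mathcal M_n$.

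Definition 2 records what the invertibility condition delivers, and is the notion of learnability in [Yog19, Definition 2]. It implies Definition 1 by the quantum Occam's razor [Aar07]: with probability $1-\delta$, every state matching $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ random examples to within $\epsilon^2/7$ is a valid $h$.

For hardness we use Goldreich's generator [Gol00]. For $x\in\{0,1\}^n$ and $e\in[n]^k$, write $x_e=(x_{e_1},\dots,x_{e_k})$.

**Assumption 1.** *(Local pseudorandom generators)* For every integer $s>1$ there is a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $x\in\{0,1\}^n$ be uniform, and draw $n^s$ independent uniform tuples $e$ of $k$ distinct indices. Given the tuples, no polynomial-size circuit family distinguishes the bits $P(x_e)$ from uniform bits with advantage above $1/3$ for all large $n$.

This is the main assumption of Daniely and Vardi [DV21], stated for circuits so that real constants can be hard-wired. The next lemma is their reduction, adapted to our setting.

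**Definition 3.** *(Expressive)* The pair $(\mathcal C,\mathcal M)$ is expressive if, for every predicate $P$ on any number $k$ of bits, there are constants $p_0\ne p_1$ with the following property. For all large $n$ there are states $\rho_x\in\mathcal C$ and measurements $E_e\in\mathcal M$, all on the same $O(n)$ lines, such that
$$\mathrm{Tr}(E_e\rho_x)=p_{P(x_e)}\qquad\text{for all }x\in\{0,1\}^n,\ e\in[n]^k.$$

**Lemma 1.** *Under Assumption 1, an expressive pair is not efficiently learnable.*

*Proof.* Suppose a learner runs in time $O((n/\epsilon\delta)^c)$ for an integer $c\ge1$. Take the predicate for $s=c+1$, and set $\delta=1/20$ and $\epsilon=\min(1/20,|p_1-p_0|/3)$.

Turn each challenge pair $(e,y)$ into the example $(E_e,p_y)$. For large $n$ the learner uses fewer than $n^s$ examples, so we can hold one pair back. Run the learner and its hypothesis within their time bounds. Predict the held-back bit by rounding to the nearer of $p_0,p_1$, and accept if the prediction is right.

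We accept pseudorandom bits with probability at least $0.9$ and uniform bits with probability $1/2$. This contradicts the assumption. ∎

## 3 Efficient invertibility holds for three kinds of gate set

Low entanglement does not by itself give invertibility. The proof of [Yog19, Theorem 2] solves a system of polynomial equations without bounding the time this takes, and that step cannot be repaired.

**Proposition 1.** *Unless $\mathsf P=\mathsf{NP}$, computational basis states are not efficiently invertible under constant-size circuits followed by a one-line $Z$ measurement.*

*Proof.* Take a 3-SAT formula with $n$ variables and $m$ clauses, and add one work line. A clause is measured by adding its value to the work line and measuring that line. Supply examples saying that the work line is $0$, that every clause holds, and that the variables fixed so far have their chosen values.

If this partial assignment extends to a solution, the examples come from a basis state. Invert with $\eta=1/(10(m+n+1))$. Measuring $\sigma$ in the computational basis would then give such an extension with probability at least $0.9$. So any value of the next variable with probability at least $0.4$ in $\sigma$ also extends, and we can compute such a value. Iterating and checking the result solves 3-SAT. ∎

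Now let $G$ be a finite set of unitary gates, of any arities, which may be applied to any lines. When we give algorithms, we assume their entries are efficiently computable. Let $w$ be a traceless one-qubit observable with eigenvalues $\pm1$, called the *measurement axis*.

Fix a non-decreasing, unbounded, polynomially bounded function $g$. Let $\mathcal M(G,w)$ consist of the measurements $(I+U^\dagger w_jU)/2$, where $j$ is any line and $U$ has at most $g(n)$ gates. Our results do not depend on $g$. For $g(n)=\log n$ the circuit touches $O(\log n)$ lines, so product states are simulable for *every* $G$.

**Definition 4.** *(Exceptional gate sets)* The set $G$ is exceptional if, after the same change of basis on every line, one of the following holds.

- $G$ is *non-entangling*: each gate is a product of one-qubit unitaries and a permutation of lines.
- $G$ is *affine*: each gate acts as $|x\rangle\mapsto e^{i\theta(x)}|Mx+b\rangle$, with $Mx+b$ computed over $\mathbb F_2$ and $\theta$ arbitrary.
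- Every gate of $G$ is Clifford.

The axis $w$ is *aligned* if this change of basis can be chosen to send $w$ to $Z$.

**Theorem 1.** *If $G$ is exceptional and $w$ is aligned, then product states are efficiently invertible under $\mathcal M(G,w)$.*

*Proof.* In the affine and Clifford cases, $U^\dagger w_jU$ is an efficiently computable signed Pauli string. Each example therefore gives, to error $\eta<1$, a product $y$ of Bloch coordinates $r_{j,a}$, with at most one from each line $j$. Call the rational estimate $\tilde y$, and write the unknowns as $r_{j,a}=(-1)^{s_{j,a}}e^{-t_{j,a}}$.

1. For each example require $|\tilde y|-3\eta\le\exp(-\sum t_{j,a})\le|\tilde y|+3\eta$, summing over the coordinates in the product. These are linear inequalities in $t$. If $|\tilde y|>\eta$, also require the sign of $\tilde y$, which is a linear equation in $s$ over $\mathbb F_2$.
2. Solve for $s$ by Gaussian elimination, as in [Roc18]. The true signs are a solution. Add the convex constraints $\sum_a e^{-2t_{j,a}}\le1$ and solve for $t$ by the ellipsoid method [GLS88].
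3. Output the resulting product state. It matches each $y$ to within $6\eta$, and its Pauli expectations are products of coordinates.

To see that the ellipsoid method is efficient, put $\tau=\eta/n$ and replace each true magnitude $|r|$ by $(1-\tau)|r|+\tau/2$. Products move by at most $\eta/2$, Bloch vectors have length at most $1-\tau/8$, and $0\le t_{j,a}\le\log(2/\tau)$. A ball of radius $\tau/10$ around this point is feasible.

In the non-entangling case each example is a linear constraint on one Bloch vector, and convex programming applies directly. ∎

## 4 Slightly entangled states are learnable exactly when there is a small signed ontological model

A pure state is *$L$-entangled* if its Schmidt rank is at most $L(n)$ across every partition of the lines. It has *bond dimension* at most $D$ if the rank is at most $D$ across each cut $1\dots j\,|\,j+1\dots n$.

We call $\mathcal M$ *closed under relabelling* if each $E\in\mathcal M_m$, applied to any $m$ distinct lines out of $n$, belongs to $\mathcal M_n$. Write $E=\sum_Q\hat E(Q)Q$ in Pauli strings. The *degree* of $\mathcal M$ is the supremum of the weights of the strings that occur in its measurements.

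**Definition 5.** *(Signed efficient ontological model)* A signed EOM consists of sets $\Lambda_n$ of polynomial size, a probability distribution $p_\rho$ on $\Lambda_n$ for each state, and a real response function $f$, such that
$$\mathrm{Tr}(E\rho)=\sum_{\lambda\in\Lambda_n}p_\rho(\lambda)f(\lambda,E).$$
We require $|f|\le\mathrm{poly}(n)$, and that $f$ is computable to error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$.

In [Yog19] the function $f$ takes values in $[0,1]$. Any converse must relax this. Basis states under one-line $Z$ measurements are learnable, but with $f\in[0,1]$ their distributions have disjoint supports, which forces $|\Lambda_n|\ge2^n$. We also drop the requirement that $p_\rho$ be computable, since arbitrary states have no short description.

**Theorem 2.** *Let $\mathcal M$ be closed under relabelling, and let product states be simulable under $\mathcal M$. Under Assumption 1, the following are equivalent.*

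1. *$\mathcal M$ has finite degree.*
2. *The class of all states has a signed EOM under $\mathcal M$.*
3. *The class of all states is efficiently learnable.*
4. *States of bond dimension at most 12 are efficiently learnable.*
5. *For some $L(n)\to\infty$, the $L$-entangled states are efficiently learnable.*
6. *For some $L(n)\to\infty$, the states prepared by Clifford gates and at most $L(n)$ $T$ gates are efficiently learnable.*

*In statement 6 one may use stabiliser rank at most $L(n)$ instead.*

*Proof.* $(1\Rightarrow2)$ Let the degree be $d$, and let $N=O(n^d)$ count the Pauli strings of weight at most $d$. The ontic states are pairs $(Q,\pm)$, with
$$p_\rho(Q,\pm)=\frac{1\pm\mathrm{Tr}(Q\rho)}{2N},\qquad f((Q,\pm),E)=\pm N\hat E(Q).$$
The operator $Q/2^n$ is a signed average of at most $2^d$ product states, so the simulation computes $\hat E(Q)$.

$(2\Rightarrow3)$ We follow the algorithm for EOMs in [Yog19]. Approximate the responses and labels to within $\epsilon/10$. Use linear programming to find a distribution $q$ on $\Lambda_n$ that fits these approximate data to within $\epsilon/5$. The distribution $p_\rho$ is feasible.

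Round $q$ to an inverse-polynomial grid, so that every prediction moves by at most $\epsilon/10$. The result has error at most $\epsilon/2$ on each example. There are only $\exp(\mathrm{poly}(n,1/\epsilon))$ grid vectors. One whose error exceeds $\epsilon/2$ with probability more than $\epsilon$ survives $m$ examples with probability at most $(1-\epsilon)^m$. By a union bound, polynomially many examples suffice.

Statement 3 implies statements 4–6. By Lemma 1, it remains to show that infinite degree makes each of those classes expressive.

*The states.* Fix a predicate $P$ on $k$ bits. For $a=(s,y)\in\{0,1\}^k\times\{0,1\}^k$, put $h_a(z)=P(y)+s\cdot y+s\cdot z \bmod 2$. Averaging first over $s$ gives
$$4^{-k}\sum_a(-1)^{h_a(z)}=2^{-k}(-1)^{P(z)}.\tag{1}$$
Choose $E\in\mathcal M_m$ and a string $Q$ of weight $K\ge k4^k$ with $\hat E(Q)\ne0$. After relabelling, $Q$ acts on the first $K$ lines.

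Make $K$ registers, each with one *mask* line and $n$ *data* lines. Name the first $k4^k$ registers $(a,j)$, for $j\in[k]$, keeping those with the same $a$ consecutive. Give each register $(a,1)$ an additional *flag* line.

For each $a=(s,y)$ and each $\mu\in\{0,1\}^K$ of even parity, define a basis state as follows.

- Flag $a$ is $1$ and the other flags are $0$.
- The masks hold $\mu$.
- Data line $i$ of register $l$ holds $\mu_l+s_jx_i+[j=1](P(y)+s\cdot y) \bmod 2$ if $l=(a,j)$. In all other registers it holds $\mu_l$.

Take the uniform superposition over $(a,\mu)$. Apply to every data line of register $l$ a one-qubit Clifford gate sending $Z$ to $Q_l$. Append $m-K$ Bell pairs. This is $\rho_x$.

*The measurements.* Let $E_e$ apply $E$ to data line $e_j$ of each register $(a,j)$, to the first data line of each remaining register, and to one half of each Bell pair.

Tracing out the flags and masks makes $(a,\mu)$ classical. Given $a$, the $K$ selected bits are uniform among strings of parity $h_a(x_e)$. By (1), the measured lines are in the state $2^{-m}\big(I+2^{-k}(-1)^{P(x_e)}Q\big)$. Hence
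$$\mathrm{Tr}(E_e\rho_x)=\hat E(I)+2^{-k}\hat E(Q)(-1)^{P(x_e)},$$
as required.

*Membership of the classes.* The state is a superposition of a constant number of product stabiliser states. So its stabiliser rank and all its Schmidt ranks are bounded independently of $n$.

The superposition on the flags can be prepared exactly with constantly many Clifford and Toffoli gates and clean work lines, which we append. The rest of the preparation is Clifford, so the $T$-count is constant.

Finally, consider a cut in register $l$. Group the terms by $\mu_l$, by the parity of $\mu_1,\dots,\mu_{l-1}$, and by whether the block of registers indexed by $a$ precedes, contains or follows register $l$. Each of these 12 groups is a product across the cut. So the bond dimension is at most 12. ∎

## 5 Product states are hard to learn for every other gate set

**Theorem 3.** *Let $G$ be a gate set that is not exceptional, let $w$ be any axis, and let $P:\{0,1\}^k\to\{0,1\}$. There are a $G$-circuit $U$, a line $o$, constants $c_0$ and $c_1\neq0$, and pure one-qubit states $\psi_l(z)$, each depending on at most one bit of $z$, such that*
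$$\mathrm{Tr}\Big(U^\dagger w_oU\bigotimes_l\psi_l(z)\Big)=c_0+c_1P(z)\qquad\text{for all }z.$$

**Corollary 1.** *Under Assumption 1, product states are efficiently learnable under $\mathcal M(G,w)$ for some axis $w$ if and only if $G$ is exceptional. If $\mathrm{diag}(1,i)\in G$, then the following are equivalent: product states are efficiently learnable under $\mathcal M(G,Z)$; they are efficiently invertible under $\mathcal M(G,Z)$; $G$ is exceptional. The same holds for pure product states.*

*Proof.* Suppose $G$ is not exceptional, and let $\psi_l$ depend on bit $j(l)$. Replace line $l$ by $n$ lines, the $i$-th holding $\psi_l$ evaluated at the bit $x_i$. To measure $E_e$, apply $U$ to the lines $(l,e_{j(l)})$. This shows expressiveness, so Lemma 1 applies. The converse is Theorem 1.

It remains to check that $Z$ is aligned when an exceptional set contains $\mathrm{diag}(1,i)$. For non-entangling sets every axis is aligned. The phase gate is a quarter turn of the Bloch sphere. It preserves no axis but $Z$, which settles the affine case. Every Clifford quarter turn is about a Pauli axis, which settles the Clifford case. ∎

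We prove Theorem 3 by building a circuit that approximately adds its inputs, and then removing the error with a fixed-point argument.

### 5.1 Gadgets

Identify $u\in\mathbb C^3$ with $u_1X+u_2Y+u_3Z$, and one-qubit states with their Bloch vectors. The product $u\cdot v$ is bilinear. A *real axis* is a subspace spanned by one nonzero real vector. Operators carry the normalised Hilbert–Schmidt norm.

An operator on several lines decomposes orthogonally as $O=\sum_SO_S$, where $O_S\in(\mathbb C^3)^{\otimes S}$ collects the Pauli strings acting on exactly the lines $S$. We call $S$ a *support* if $O_S\ne0$. A *leg vector* of $O_S$ at $i\in S$ is any vector obtained by contracting all its other tensor factors.

A *gadget* is a $G$-circuit $U$ with an output line $o$. We write $J(u)=U^\dagger u_oU$ and call this an *evolution* of $u$. The map $J$ is a linear isometry, and evolutions are traceless. To *attach* a gadget $J'$ to line $i$ of $J$, run $J'$ first, on line $i$ and fresh lines, with its output on line $i$. This has the following effect.

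**(★)** Components $J(u)_S$ with $i\notin S$ are unchanged. For $i\in S$, the new component on $(S\setminus\{i\})\cup T$ is obtained by applying $y\mapsto J'(y)_T$ to factor $i$ of $J(u)_S$. It is nonzero exactly when $T$ is a support of $J'(y)$ for some leg vector $y$ of $J(u)_S$ at $i$. Different pairs $(S,T)$ give different sets.

Fixing pure states on all input lines but one gives a *channel* $r\mapsto b+Ar$ on Bloch vectors, with $\|A\|\le1$. Channels compose by attaching. So the complex span $\mathcal A$ of the matrices $A^{\mathsf T}$ is a unital algebra, closed under complex conjugation.

Pure product states span all operators. Hence a subspace of $\mathbb C^3$ is invariant under $\mathcal A$ exactly when it contains every leg vector of every evolution of its elements. By Burnside's theorem, $\mathcal A$ acts as the full matrix algebra on each minimal nonzero invariant subspace. We call $G$ *irreducible* if $\mathbb C^3$ is minimal.

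Let $W_0$ be the space of vectors whose evolutions have only singleton supports. By (★) it is invariant. Also by (★), if $W$ is invariant and $W\cap W_0=0$, then every nonzero vector of $W$ has evolutions with arbitrarily large supports.

We call $G$ *entangling* if it is not non-entangling. A gadget *splits* $u$ if $J(u)$ has at least two supports. The next two lemmas are proved in the Appendix.

**Lemma 2.** *If $G$ is entangling, then $W_0$ is zero or a real axis, and every minimal nonzero invariant subspace is a real axis or $\mathbb C^3$.*

**Lemma 3.** *Let $G$ be entangling and irreducible. If some nonzero real vector is split by no gadget, then $G$ is Clifford in some basis.*

### 5.2 Approximate addition

In this subsection $G$ is irreducible and not exceptional. Thus $W_0=0$, and every nonzero real vector is split by some gadget.

An *$N$-input test* is the expectation $f(r_1,\dots,r_N)$ of an evolution of $w$ on a product state, where $N$ lines have Bloch vectors $r_t$ and the others hold fixed pure states. It is affine in each $r_t$.

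**Lemma 4.** *For every $N$ and every nonzero $v\in\mathbb C^3$, some $N$-input test has $\nabla_tf(0)\cdot v\ne0$ for all $t$.*

*Proof.* Being split by a given gadget is an open condition. By compactness there are $q$ gadgets such that each real unit vector is split by one of them.

Start from an evolution of $w$ with a support $S_0$ of size at least $M$. Attach gadgets to $M$ of its lines, one at a time, and follow the supports descending from $S_0$ under (★). Each descendant contains the next line, and has a nonzero real leg vector there. One of the $q$ gadgets splits this vector for at least a fraction $1/q$ of the descendants, and we attach that one. Those descendants get at least two successors and the others at least one.

We end with at least $(1+1/q)^M$ supports that differ only on $O(M)$ lines. By the Sauer–Shelah lemma, a family of more than $(D+1)^N$ subsets of a $D$-element set realises every pattern on some $N$ points. So for large $M$ there are lines $i_1,\dots,i_N$ and supports $S_1,\dots,S_N$ with $i_s\in S_t$ exactly when $s=t$.

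Let $y$ be a nonzero leg vector at $i_t$ of the component on $S_t$. By irreducibility, some channel has $(A^{\mathsf T}y)\cdot v\neq0$. Attach its gadget at $i_t$, and rename its input line $i_t$. Some descendant of $S_t$ now has nonzero contraction with $v$ at $i_t$, and we rename it $S_t$. The other $S_s$ are unaffected. Do this for every $t$.

Use $i_1,\dots,i_N$ as inputs. As a function of the other lines' Bloch vectors, $\nabla_tf(0)\cdot v$ is a multi-affine polynomial. It is nonzero because of the term from $S_t$, so it does not vanish identically on pure states. A product of spheres is connected, so these finitely many analytic functions have a common point where none vanishes. ∎

**Lemma 5.** *For every nonzero $v\in\mathbb C^3$, there are channels with $Av\ne0$ and $|b|+\|A\|$ arbitrarily small.*

*Proof.* Let $V_J$ be the space of $u$ for which $J(u)$ has only singleton supports. Attaching never enlarges $V_J$. Since $W_0=0$, attaching can remove any given nonzero vector from it. So some gadget $J$ has $V_J=0$.

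For $0\le t\le1$ define
$$\varphi_J(t)=\max_{|u|=1}\sum_St^{|S|}\|J(u)_S\|^2.$$
For our $J$ there is $\theta<1$ with $\varphi_J(t)\le\theta t+(1-\theta)t^2$.

Attach a gadget $J'$ to every line of $J$. By (★), the sum becomes $\sum_S\langle J(u)_S,H^{\otimes S}J(u)_S\rangle$, where $H$ is the matrix of the corresponding quadratic form for $J'$. As $0\preceq H\preceq\varphi_{J'}(t)I$, the new gadget has $\varphi(t)\le\varphi_J(\varphi_{J'}(t))$. Iterating makes $\varphi(1/3)$ arbitrarily small.

Further attachments cannot increase $\varphi$. By irreducibility, one more attachment provides an input line for which $Av$ is not identically zero as a function of the fixed states. By analyticity, $Av\ne0$ for a dense set of these states.

Now put independent uniformly random pure states on all lines. The output Bloch vector has mean squared length at most $3\varphi(1/3)$. Averaging over the input line first, this mean equals $\mathbb E\,(|b|^2+\|A\|_F^2/3)$. So $b$ and $A$ are small on a nonempty open set of fixed states, which meets the dense set. ∎

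**Lemma 6.** *There is a nonzero real vector $\ell$ with the following property. For every $N$ and $\tau>0$, some $N$-input test and constants $c$ and $\lambda>0$ satisfy*
$$\Big|f(r_1,\dots,r_N)-c-\lambda\sum_t\ell\cdot r_t\Big|\le\lambda\tau$$
*for all Bloch vectors $r_t$.*

*Proof. A contraction.* By Lemma 5, some channel has linear part $A_0$ with $0<\|A_0\|<1$. Since $\mathcal A$ is the full matrix algebra, some channel has $\mathrm{tr}(A_1A_0)\ne0$. Their composition $\Phi$ is a strict contraction whose linear part $A$ is not nilpotent. Write
$$\Phi(r)=r_*+A(r-r_*),\qquad Av_*=\mu v_*,$$
where $r_*$ is the fixed point, $|v_*|=1$, and $|\mu|\in(0,1)$ is the spectral radius. There is $\gamma>0$ with $|A^{\mathsf T}y|\ge\gamma|y|$ for all $y$ in the image of $(A^{\mathsf T})^3$. None of this depends on $N$.

*A test sensitive at the fixed point.* By Lemma 5, choose channels $\Psi_j(r)=b_j+B_jr$ with $b_j,B_j\to0$ and $B_jv_*\ne0$. Pass to a subsequence with $B_jv_*/|B_jv_*|\to v$. Take $f$ from Lemma 4 for this $v$, and attach $\Psi_j$ to every input. The gradients $y_t$ of the new test at $(r_*,\dots,r_*)$ satisfy
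$$y_t\cdot v_*=|B_jv_*|\,\big(\nabla_tf(0)\cdot v+o(1)\big).$$
Fix $j$ so large that all of these are nonzero.

*Equalising the inputs.* For small $\lambda$, let $h_t$ be the least $h\ge3$ with $|(A^{\mathsf T})^hy_t|\le\lambda$. Then $h_t>3$, and $\ell_t=(A^{\mathsf T})^{h_t}y_t/\lambda$ has $\gamma\le|\ell_t|\le1$.

Pairing with $v_*$ gives $|\mu|^{h_t}=O(\lambda)$. The spectral radius formula gives $\|A^h\|=O(|\mu|^{2h/3})$, so $\|A^{h_t}\|=O(\lambda^{2/3})$. Attach $\Phi^{h_t}$ to input $t$ and expand about $r_*$. The resulting test is
$$\text{const}+\lambda\sum_t\ell_t\cdot r_t+O(\lambda^{4/3}).$$
For each fixed $N$, the error divided by $\lambda$ is therefore as small as we like.

*A common direction.* The shell $\gamma\le|y|\le1$ is compact. For each integer $p$, take $N$ so large that some $p$ of the $\ell_t$ must lie within $1/p$ of one point $z_p$ of the shell, and take the error below $\lambda/p$. Let $\ell$ be a limit point of the $z_p$. For suitable large $p$, keep the required number of these inputs and fix all the others to pure states. ∎

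### 5.3 Exact expression of predicates

*Proof of Theorem 3.* First suppose $G$ is not irreducible. By Lemma 2, the invariant subspace $\mathcal Aw$ contains an invariant real axis, spanned by a unit vector $a$. In the eigenbasis of $a$, every gate preserves the algebra of diagonal operators. It is therefore a permutation of basis states up to phases. Since $G$ is not exceptional, one of these permutations is not affine.

We use a standard argument (see [AGS17]). Some output bit has a monomial of degree at least two over $\mathbb F_2$. Take a minimal such monomial, set all but two of its variables to $1$, and set the variables outside it to $0$. This gives AND, up to negations. Some output bit is also non-monotone, because a monotone bijection of the cube only permutes coordinates. Restricting that bit gives NOT.

So a $G$-circuit can evaluate a formula for $P$ on basis states. As $a\in\mathcal Aw$, some channel has $w\cdot Aa\ne0$. Feeding the value of the formula into this channel proves the theorem in this case.

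Now suppose $G$ is irreducible. Take $\ell$ from Lemma 6, and write bits as signs $z_j=\pm1$. Some evolution of $\ell$ has a support of size at least $k$. Fixing the other lines to suitable pure states, we obtain a gadget with $k$ inputs for which
$$F(r_1,\dots,r_k)=\ell\cdot r_{\rm out}$$
has a nonzero $k$-linear part $\Theta$. Choose unit vectors $a_j$ with $\kappa=\Theta(a_1,\dots,a_k)\ne0$. Choose unit vectors $a_j'\perp a_j$ such that replacing any one $a_j$ by $a'_j$ makes $\Theta$ vanish. This is possible because two planes through the origin of $\mathbb R^3$ share a line.

Give each nonempty $S\subseteq[k]$ a parameter $\alpha_S\in[-1,1]$, and define pure states
$$r^S_j=\begin{cases}\alpha_Sz_ja_j+\sqrt{1-\alpha_S^2}\,a'_j& j=\min S,\\ z_ja_j& j\in S,\ j\ne\min S,\\ a_j& j\notin S.\end{cases}$$
Sum over sign vectors $\sigma\in\{\pm1\}^k$ with product $1$. Only the constant and $k$-linear parts of $F$ survive, so
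$$\sum_\sigma F(\sigma_1r_1^S,\dots,\sigma_kr^S_k)=2^{k-1}\Big(F(0)+\kappa\alpha_S\prod_{j\in S}z_j\Big).$$

Apply Lemma 6 with one input for each pair $(S,\sigma)$ and with $\tau=2^{k-2}|\kappa|$. Attach a copy of the gadget for $F$ to each input, fed with the states $\sigma_jr_j^S$. Every line now holds a pure state depending on at most one $z_j$. Call the final expectation $f_\alpha(z)$, and put $c_1=2^{k-1}\kappa\lambda$.

Let $\beta(\alpha)$ be the vector of nonconstant Fourier coefficients of $f_\alpha/c_1$. It is continuous in $\alpha$, and $\|\beta(\alpha)-\alpha\|_\infty\le1/2$. The vector $\hat P$ of nonconstant Fourier coefficients of the $\{0,1\}$-valued function $P$ has $\|\hat P\|_\infty\le1/2$. Hence
$$\alpha\mapsto\alpha-\beta(\alpha)+\hat P$$
maps the parameter cube to itself. By Brouwer's theorem it has a fixed point. There $\beta(\alpha)=\hat P$, so $f_\alpha-c_1P$ is constant. ∎

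We can also make Theorem 2 explicit for gate sets.

**Corollary 2.** *Under Assumption 1, for every $G$, every $w$ and every $L(n)\to\infty$, the $L$-entangled states are efficiently learnable under $\mathcal M(G,w)$ if and only if every evolution of $w$ acts on a single line.*

*Proof.* A sum of nonzero traceless observables on two or more different lines has at least three eigenvalues. So degree one means that every evolution of $w$ acts on a single line. In that case we can simulate by following that line through the circuit, and Theorem 2 gives a learner.

The hardness direction of Theorem 2 does not use simulability. It therefore suffices to exclude a finite degree $d\ge2$. In that case $G$ is entangling, and by (★) the leg vectors of a component of size $d$ lie in $W_0$. By Lemma 2, $W_0$ is spanned by a real unit vector $a$, so the component is a multiple of $a^{\otimes d}$.

In the eigenbasis of $a$ the gates are permutations up to phases. So the diagonal part of $J(w)$ is $(w\cdot a)J(a)$, which has only singleton supports. This is a contradiction. ∎

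Two cases lie outside these results. We have not classified product states when an exceptional gate set is measured along an axis that is not aligned. Nor does Theorem 2 cover families that are not closed under relabelling, such as nearest-neighbour matchgate circuits.

## Appendix

Both structural lemmas use the following fact. Fix a finite set $R$ of lines. Place an evolution of $u$ on $R$ and some further lines, allowing idle lines, and take the expectation over the further lines in a pure product state. We call the resulting operator on $R$ a *slice* of $u$.

**Lemma 7.** *Let $W$ be a minimal nonzero invariant subspace with $W\cap W_0=0$, and let $0\ne u\in W$. The slices of $u$ span $(\mathbb CI\oplus W)^{\otimes R}$.*

*Proof.* Slices lie in this space by invariance. We show by induction on $|T|$ that their span contains $W^{\otimes T}$ for each $T\subseteq R$. For $T=\emptyset$, place the evolution outside $R$.

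Otherwise, take an evolution with a support of size at least $|T|$. Keep $|T|$ lines of this support, and fix the others to pure states so that the component $\xi\in W^{\otimes|T|}$ on all the kept lines is nonzero. Attach channels to the kept lines, with input lines $T$. The resulting slice is $(\bigotimes_iA_i^{\mathsf T})\xi$ plus components on proper subsets of $T$. By Burnside's theorem these leading terms span $W^{\otimes T}$. ∎

*Proof of Lemma 2.* The space $W_0$ is closed under complex conjugation. If $\dim W_0\ge2$, it contains two orthogonal real unit vectors. Each evolves to an operator on a single line, by the eigenvalue count in the proof of Corollary 2. The two evolutions anticommute, so they lie on the same line. The two vectors generate the one-qubit algebra, so every gate permutes the one-qubit algebras, and $G$ is non-entangling. This proves the first claim.

Let $W$ be a minimal nonzero invariant subspace.

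*Suppose $\dim W=2$.* Then $W\cap\overline W$ is nonzero and invariant, so $W=\overline W$, and we may take $W=\mathrm{span}(X,Y)$. Minimality gives $W\cap W_0=0$. Conjugation by a circuit on $m$ lines sends slices to slices. By Lemma 7, it preserves $K=\mathrm{span}(I,X,Y)^{\otimes m}$.

It therefore commutes with the map $O\mapsto\sum_QQOQ^\dagger$, where $Q$ runs over an orthonormal basis of $K$, because this map does not depend on the basis. The map multiplies a Pauli string of weight $d$ by $\pm3^{m-d}$. So circuits preserve weight, and $W_0=\mathbb C^3$. This is a contradiction.

*Suppose $W$ is spanned by a unit vector $e$ and is not a real axis.* Then $c=|e\cdot e|<1$. Circuits preserve the commutative algebra $D=\mathrm{span}(I,e)^{\otimes m}$ and its adjoint $D^\dagger$. Let $D_1$ be the span of the one-line operators $e_i$.

If $c>0$, then $D_1$ is the $c^2$-eigenspace of the map on $D$ given by projecting orthogonally onto $D^\dagger$ and back. If $c=0$, then $e^2=0$ and the traceless part $\mathfrak m$ of $D$ is an ideal. In that case $D_1$ is the orthogonal complement of $\mathfrak m^2$ in $\mathfrak m$. Either way, circuits preserve $D_1$. So $e,\bar e\in W_0$, contradicting the first claim. ∎

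*Proof of Lemma 3.* Group the nonzero real vectors that no gadget splits into *classes*: two are in the same class if their evolutions have the same support under every gadget. Each class, together with $0$, is a subspace. Different classes are orthogonal, because gadgets are isometries.

Fix a class, a gadget and a line. By (★), the nonzero real leg vectors at that line of the evolutions of the class all lie in a single class. So the span of the classes is invariant, and by irreducibility they span $\mathbb R^3$. There are three cases.

**Three one-dimensional classes.** Take them as the Pauli axes. Each Pauli evolves to a tensor product of Paulis, so $G$ is Clifford.

**Classes $\mathrm{span}(X,Y)$ and $\mathrm{span}(Z)$.** The operators $J(X)$ and $J(Y)$ have the same support, and at each line their leg vectors lie in the same class. A product of two elements of one class is diagonal. So $J(Z)=-iJ(X)J(Y)$ is always diagonal, and the $Z$ axis is invariant. This contradicts irreducibility.

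**One class.** Now each gadget has a single support $S$, shared by all its nonzero evolutions. We claim:

> If $|S|\ge2$, then exactly three real axes evolve to product operators, and they are orthogonal. No other real axis has an evolution that factorises across even one line of $S$.

Fix $i\in S$. Let $\mathcal F$ be the algebra of line $i$, and let $\mathcal B=\mathrm{span}(I,J(X),J(Y),J(Z))$. Let $\Delta_j$ denote complete depolarisation of line $j$, and put $\Delta_{\mathcal B}(O)=U^\dagger\Delta_o(UOU^\dagger)U$.

*Step 1: the two depolarisations commute.* Let $O$ be any evolution of a real unit vector, placed on the lines of $J$ and further lines. It has one support, so it is an eigenvector of $\Delta_i$. Since $U^{-1}$ is a limit of positive powers of $U$, the operator $UOU^\dagger$ also has one support. So $O$ is an eigenvector of $\Delta_{\mathcal B}$ too. The commutator of the two maps therefore kills every slice, and by Lemma 7 it is zero.

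Equal channels have Kraus operators with equal span, so $\mathrm{span}(\mathcal F\mathcal B)=\mathrm{span}(\mathcal B\mathcal F)$. This space is thus a $*$-algebra of dimension at most 16 containing $\mathcal F$. It has the form $\mathcal F\otimes\mathcal K_i$, where $\mathcal K_i$ is a $*$-algebra of dimension at most 4. Here $\mathcal K_i$ is spanned by $I$ and the coefficients of $X_i,Y_i,Z_i$ in the operators $J(u)$. The nonzero coefficients have the single support $S\setminus\{i\}$.

*Step 2: $\mathcal K_i$ is commutative.* Two Pauli strings with the same support anticommute exactly when they differ in an odd number of places. So the commutator of two operators with the same single support has only supports of odd size. Applied to $[J(X),J(Y)]=2iJ(Z)$, this shows that $|S|$ is odd. The supports occurring in $\mathcal K_i$ are then even, so all its commutators vanish.

*Step 3: three product axes.* Let $\Pi_1,\dots,\Pi_p$, with $p\le4$, be the minimal projections of $\mathcal K_i$. On each block $J$ extends to a unital $*$-homomorphism of the one-qubit algebra. Hence
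$$J(u)=\sum_lV_luV_l^\dagger\otimes\Pi_l$$
for some one-qubit unitaries $V_l$.

The set $\{i\}$ is not a support. So $\sum_lt_lV_luV_l^\dagger=0$ for all traceless $u$, where $t_l$ is the normalised trace of $\Pi_l$. This mixture is the completely depolarising channel, whose Choi matrix is a multiple of the $4\times4$ identity. Hence $p=4$ and the $V_l$ are orthogonal.

Up to phases, $V_1^\dagger V_2$, $V_1^\dagger V_3$ and $V_1^\dagger V_4$ are then orthonormal real vectors $e_1,e_2,e_3$. With $f_b=V_1e_bV_1^\dagger$ we get
$$J(e_b)=f_b\otimes C_b,\qquad C_b=2(\Pi_1+\Pi_{b+1})-I.$$
The $C_b$ are linearly independent. So only multiples of the $e_b$ have evolutions that factorise across line $i$.

Take another line $i'\in S$. The traceless part of $\mathcal K_{i'}$ has dimension at most 3. It is the direct sum over $b$ of $f_b$ tensored with the span of the coefficients of $C_b$ at $i'$. Each summand is therefore one-dimensional, so $J(e_b)$ factorises across $i'$ too. Thus each $J(e_b)$ is a product. Since $i$ was arbitrary, the claim follows.

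*Step 4: the axes are the same for all gadgets.* Fix a gadget $J$ with $|S|\ge2$, and keep the notation $i,i',e_b,f_b$. Attach any gadget $J'$ at $i$. By the claim, the composite has three product axes. Their evolutions under $J$ also factorise across $i'$, since an isometry on line $i$ does not change that Schmidt rank. So these axes are the $e_b$, and each $J'(f_b)$ is a product.

Consider the set of real axes all of whose evolutions are products. It contains $f_1,f_2,f_3$ and is contained in $\{e_1,e_2,e_3\}$, so it is an orthogonal frame. By (★), every factor of an evolution of one of these axes again lies in the frame. Taking this frame as the Pauli axes makes every gate of $G$ Clifford. ∎
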